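# A Short Proof of Complexity and Convergence for Inexact Restoration with Inexact Objective Function and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno, Larreal, and Martínez introduced an Inexact Restoration method for problems in which the objective function and the constraints are both evaluated inexactly. We give a short, self-contained proof of their complexity and convergence theorems, with the same dependence on the tolerances and under fewer assumptions. One chain of inequalities controls the whole Restoration Phase, and two telescoping sums control the outer iteration. Two formulas of the original paper must be corrected to agree with what its proofs use. Examples show that the theorem is false if either correction is omitted.

## 1. Introduction

We are concerned with the problem
$$\text{Minimize } F(x)\quad\text{subject to}\quad H(x)=0,\quad x\in\Omega, \tag{1.1}$$
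where $F:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is a nonempty compact polytope. Only approximations $f(x,y)$ and $h(x,y)$ of $F(x)$ and $H(x)$ are available, with $y$ in an abstract set $Y$. Their quality is measured by $g_f,g_h:Y\to\mathbb R_+$, the value zero meaning exact evaluation. With $g=\max\{g_f,g_h\}$, the problem becomes
$$\text{Minimize } f(x,y)\quad\text{subject to}\quad h(x,y)=0,\quad g(y)=0,\quad x\in\Omega,\quad y\in Y. \tag{1.2}$$

Inexact Restoration (IR) methods, due to Martínez and Pilotta [12], alternate between a phase that improves feasibility and a phase that improves optimality. For standard nonlinear programming, a simplified scheme appears in [10], a complexity analysis in [8], and a general merit function framework in [4]. Krejić and Martínez [11] proposed treating the accuracy of the objective function as a constraint to be restored, and this idea was developed in [3, 5, 6].

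Bueno, Larreal, and Martínez [7] joined the two lines of work in Algorithm BIRA for (1.2). Their main result, Theorem 8.1, says that BIRA either declares Restoration Failure or reaches an approximately feasible and stationary point within
$$O\big(\min\{\epsilon_{prec},\epsilon_{feas}\}^{-1}+\epsilon_{prec}^{-1}+\epsilon_{opt}^{-2}\big)$$
evaluations. Their Theorem 8.2 deduces asymptotic convergence. The proof, which is the only one we know of, passes through fourteen lemmas, a corollary, and three intermediate theorems.

We prove both results from three short lemmas and three short intermediate theorems. We do not need Assumption A4 of [7], the positive definiteness and inverse bounds required there of the restoration matrices, or several of the general assumptions. Moreover, the tolerance in Assumption A8 no longer has to shrink with the penalty parameter.

Two formulas in [7] need correction. The update of the penalty parameter does not satisfy the inequality claimed for it, and Assumption A8 has $y_R^k$ at a place where the proof uses $y^{k+1}$. In both cases we adopt what the proof in [7] relies on (Remarks 2.1 and 7.1). All references to [7] are to its revision of September 19, 2023.

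Section 2 states the algorithms. Section 3 outlines the argument and the origin of its ingredients, and Section 4 lists the assumptions on the problem. Section 5 treats the Restoration Phase and Section 6 the rest of an iteration. Section 7 contains the two summability results, from which the main theorems follow in Section 8. Section 9 concludes. The lemmas are proved in Appendix A, and Appendix B shows that both corrections are necessary.

**Notation.**

1. $\|\cdot\|$ is the Euclidean norm, and $P_D$ is the projection onto a nonempty closed convex set $D$.
2. $c(x,y)=\frac12\|h(x,y)\|^2$.
3. A *constant* depends only on the algorithmic parameters and on the quantities named in the assumptions. It does not depend on $k$, $\epsilon_{feas}$, $\epsilon_{prec}$, $\epsilon_{opt}$, or $\bar\epsilon_{prec}$.

## 2. Algorithms

The parameters are $\alpha,\alpha_R,\beta_c,\beta_{PDP}>0$, $M\ge1$, $0<\sigma_{min}\le\sigma_{max}$, $0<\mu_{min}\le\mu_{max}$, $0<r_{feas}<r<1$, $\bar\epsilon_{prec}\ge0$, and integers $N_{prec},N_{acce}\ge0$. The merit function is
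$$\Phi(x,y,\theta)=\theta f(x,y)+(1-\theta)\big[\|h(x,y)\|+g(y)\big].$$
Iteration $k$ moves from $(x^k,y^k)$ to a restored pair $(x_R^k,y_R^k)$ and then to $(x^{k+1},y^{k+1})$. We write
$$\eta=\tfrac12(1-r)^2,\qquad a_k=\|h(x^k,y_R^k)\|,$$
and, omitting the index $k$,
$$\Delta_f=f(x_R^k,y_R^k)-f(x^k,y_R^k),\qquad \Delta_h=a_k-\|h(x_R^k,y_R^k)\|,\qquad \Delta_g=g(y^k)-g(y_R^k).$$
The tangent set is $D^{k+1}=\{x\in\Omega:\nabla_xh(x_R^k,y^{k+1})^T(x-x_R^k)=0\}$.

### 2.1. The main algorithm

**Algorithm 2.1 (BIRA).** Choose $x^0\in\Omega$, $y^0\in Y$, and $\theta_0\in(0,1)$. For $k=0,1,\dots$, execute the following steps.

**Step 1. Restoration Phase.** Obtain $(x_R^k,y_R^k)$ from RESTA. Stop, declaring *Restoration Failure*, unless
$$\|h(x_R^k,y_R^k)\|\le r\,a_k\qquad\text{and}\qquad \Delta_h\ge\frac{1-r}{2r}\,\Delta_g. \tag{2.1}$$

**Step 2. Penalty parameter.** Let $\theta_{k+1}$ be the largest $\theta\in(0,\theta_k]$ such that
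$$\Phi(x_R^k,y_R^k,\theta)\le\Phi(x^k,y_R^k,\theta)-\frac{1-r}{2}(\Delta_h+\Delta_g). \tag{2.2}$$

**Step 3. Optimization Phase.** Choose $y^{k+1}\in Y$, $\mu\in[\mu_{min},\mu_{max}]$, and a symmetric $H_k$ with $\|H_k\|\le M$. Perform trials $\ell=0,1,\dots$ as follows. If $\ell\ge N_{acce}$, reset $y^{k+1}=y_R^k$. Compute $x=x_R^k+s\in\Omega$ by approximately minimizing
$$Q(s)=\nabla_xf(x_R^k,y^{k+1})^Ts+\tfrac12s^T(H_k+2\mu I)s\quad\text{subject to}\quad x_R^k+s\in D^{k+1}.$$
Accept $x^{k+1}=x$, which completes the iteration, if
$$f(x,y^{k+1})\le f(x_R^k,y_R^k)-\alpha\|s\|^2 \tag{2.3}$$
and
$$\Phi(x,y^{k+1},\theta_{k+1})\le\Phi(x^k,y^{k+1},\theta_{k+1})-\frac{1-r}{2}(\Delta_h+\Delta_g). \tag{2.4}$$
Otherwise, multiply $\mu$ by a factor in $[2,10]$ and perform the next trial.

**Remark 2.1.** Expanding $\Phi$ shows that (2.2) is equivalent to
$$\theta(\Delta_f+\Delta_h)\le\frac{1+r}{2}\Delta_h-\frac{1-r}{2}\Delta_g. \tag{2.5}$$
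When this fails at $\theta_k$, Step 2 takes the value that gives equality, as is usual in IR methods. The value printed in [7] is instead
$$\hat\theta=\frac{(1+r)(\Delta_h+\Delta_g)}{2(\Delta_f+\Delta_h+\Delta_g)}, \tag{2.6}$$
and Lemma 6.1 of [7] asserts that it satisfies (2.2). Appendix B.1 shows that this is true only when $\Delta_g=0$, and that the two rules then agree. Thus Algorithm 2.1 includes every run of the printed method on which that lemma holds.

### 2.2. The restoration algorithm

**Algorithm 2.2 (RESTA).** If $\|h(x^k,y^k)\|+g(y^k)=0$, return $(x^k,y^k)$. Otherwise, set $i=0$ and $w^0=y^k$.

**Step 1.** Optionally, run a problem-dependent procedure (PDP). Return its output $(x_R^k,y_R^k)\in\Omega\times Y$ if
$$g_f(y_R^k)\le rg_f(y^k),\quad g_h(y_R^k)\le rg_h(y^k),\quad \|h(x_R^k,y_R^k)\|\le ra_k,\quad \|x_R^k-x^k\|\le\beta_{PDP}\,a_k.$$

**Step 2.** Choose $w=w^{i+1}\in Y$ with $g_f(w)\le rg_f(y^k)$ and $g_h(w)\le rg_h(w^i)$. If $i>N_{prec}$, require also $g_h(w)\le\bar\epsilon_{prec}$.

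**Step 3.** Put $a=\|h(x^k,w)\|$. Choose $z^0\in\Omega$ with $c(z^0,w)\le c(x^k,w)$ and $\|z^0-x^k\|\le\beta_ca$. Set $\ell=0$.

**Step 4.** If $c(z^\ell,w)\le r^2c(x^k,w)$, return $(z^\ell,w)$. Otherwise, test
$$\|P_\Omega(z^\ell-\nabla_xc(z^\ell,w))-z^\ell\|\le r_{feas}\,a. \tag{2.7}$$
If (2.7) holds and $g_h(w)\le\bar\epsilon_{prec}$, return $(z^\ell,w)$. If (2.7) holds and $g_h(w)>\bar\epsilon_{prec}$, increase $i$ by one and go to Step 2.

**Step 5.** Choose $\sigma\in[\sigma_{min},\sigma_{max}]$ and a symmetric $B_\ell$ with $\|B_\ell\|\le M$. Compute a trial point $z^\ell+s\in\Omega$ by approximately minimizing
$$q(s)=\nabla_xc(z^\ell,w)^Ts+\tfrac12s^T(B_\ell+\sigma I)s\quad\text{subject to}\quad z^\ell+s\in\Omega.$$
Repeat, each time multiplying $\sigma$ by a factor in $[2,10]$, until
$$c(z^\ell+s,w)\le c(z^\ell,w)-\alpha_R\|s\|^2. \tag{2.8}$$
Then accept $z^{\ell+1}=z^\ell+s$, increase $\ell$ by one, and go to Step 4.

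**Remark 2.2.** Some of these choices are further restricted in [7]. For instance, $B_\ell+\sigma_{min}I$ must there be positive definite, with inverse bounded by $M$. Omitting these restrictions only enlarges the set of runs covered.

## 3. Plan of the proofs

Infeasibility and optimality at iteration $k$ are measured by
$$e_k=a_k+g(y^k),\qquad \pi_k=\|P_{D^{k+1}}(x_R^k-\nabla_xf(x_R^k,y^{k+1}))-x_R^k\|.$$
As in [7, 8], the aim is to bound $\sum e_k$, $\sum\pi_k^2$, and the cost of one iteration by constants. The argument departs from [7] at three points.

1. *Restoration steps are bounded from below.* In [7], the steps of RESTA are first counted. Each is then bounded from above, using a one-dimensional minimization, an eigenvalue estimate, and Assumption A4. We use only that a step taken when (2.7) fails cannot be short. Sufficient decrease then bounds the number of steps and their total length at once. This is an elementary form of the finite-length argument used with Łojasiewicz inequalities [1, 2].

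2. *The merit function is shifted so that it is monotone in $\theta$.* In [7], (2.4) is divided by $\theta_{k+1}$ and summed by parts. This creates several error sums and forces a lower bound for $\theta_k$ into Assumption A8. After the shift, (2.4) telescopes directly. We borrow the shift from Bellavia, Krejić, Morini, and Rebegoldi [3], who used it for finite-sum minimization. A related device appears in [9].

3. *One lemma serves both phases.* Lemma 5.1 collects standard regularization estimates, versions of which are proved separately for each phase in [7].

Lemma 6.2, Theorem 7.2, and the final count follow the reasoning of [7]. No result of [7], or of any other reference, is assumed.

## 4. General Assumptions

Throughout, $f(\cdot,y)$ and $h(\cdot,y)$ are continuously differentiable on $\Omega$ for every $y\in Y$. There are nonnegative $C_f,C_h,L_f,L_h,L_c$ such that, whenever $x,x+s\in\Omega$ and $y\in Y$,
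$$|f(x,y)|\le C_f,\qquad \|h(x,y)\|\le C_h, \tag{4.1}$$
$$|f(x+s,y)-f(x,y)|\le L_f\|s\|, \tag{4.2}$$
$$f(x+s,y)\le f(x,y)+\nabla_xf(x,y)^Ts+L_f\|s\|^2, \tag{4.3}$$
$$\|h(x+s,y)\|\le\|h(x,y)+\nabla_xh(x,y)^Ts\|+L_h\|s\|^2, \tag{4.4}$$
$$c(x+s,y)\le c(x,y)+\nabla_xc(x,y)^Ts+L_c\|s\|^2. \tag{4.5}$$
These conditions are a subset of G1–G12 in [7]. The algorithmic assumptions below keep their labels from [7], and each remains in force once stated.

## 5. Results on the Restoration Phase

The first lemma describes a regularized step and the loop that produces it.

**Lemma 5.1.** *Let $m(s)=v^Ts+\frac12s^T(B+\sigma I)s$, where $B$ is symmetric, $\|B\|\le M$, and $\sigma>0$.*

*(a) Suppose that $\varphi(z+s)\le\varphi(z)+v^Ts+L\|s\|^2$, $m(s)\le0$, and $\sigma\ge M+2L+2\lambda$. Then $\varphi(z+s)\le\varphi(z)-\lambda\|s\|^2$.*

*(b) If $\|P_D(z+s-\nabla m(s))-(z+s)\|\le\nu\|s\|$, then*
$$\|P_D(z-v)-z\|\le(2+\nu+M+\sigma)\|s\|.$$

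*(c) Let a parameter $t$ start in $[t_{min},t_{max}]\subset(0,\infty)$ and be multiplied by a factor in $[2,10]$ after each rejected trial. Number the trials from zero, and suppose that any trial with index at least $N$ and $t\ge t_*$ is accepted. Then $t$ never exceeds $\bar t=\max\{10^Nt_{max},10t_*\}$, and at most $1+\log_2(\bar t/t_{min})$ trials occur.*

The next assumptions concern the operations performed by RESTA.

**Assumption A1.** Step 2 of RESTA can always be carried out in finite time, without evaluating $f$ or $h$.

**Assumption A2.** Every trial step of RESTA satisfies $q(s)\le0$.

**Assumption A3.** For some $\kappa_R>0$, every accepted step $s=z^{\ell+1}-z^\ell$ satisfies $\|P_\Omega(z^{\ell+1}-\nabla q(s))-z^{\ell+1}\|\le\kappa_R\|s\|$.

**Assumption A6.** A call to the PDP uses at most $N_{PDP}$ evaluations of $h$ and $\nabla_xh$, and none of $f$ or $\nabla_xf$, where $N_{PDP}$ does not depend on $\bar\epsilon_{prec}$.

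The following theorem contains everything we need about RESTA.

**Theorem 5.1.** *Define*
$$\bar\sigma=\max\{\sigma_{max},10(M+2L_c+2\alpha_R)\},\quad \tau=\frac{r_{feas}}{2+\kappa_R+M+\bar\sigma},\quad \beta_R=\max\Big\{\beta_{PDP},\ \beta_c+\frac1{2\alpha_R\tau}\Big\}.$$
*Every call to RESTA returns after a number of evaluations bounded by a constant, and*
$$g(y_R^k)\le rg(y^k),\qquad \|x_R^k-x^k\|\le\beta_R\,a_k. \tag{5.1}$$

*Proof.* The claims are immediate if RESTA returns before Step 2. Otherwise, Step 2 ensures the first inequality in (5.1). It is executed at most $N_{prec}+2$ times, because it is not revisited once $g_h(w)\le\bar\epsilon_{prec}$.

Fix one of the values $w$. If $a=0$, then $z^0=x^k$ is returned at once, so assume $a>0$. By (4.5), A2, and Lemma 5.1(a), test (2.8) holds whenever $\sigma\ge M+2L_c+2\alpha_R$. By Lemma 5.1(c) with $N=0$, each execution of Step 5 has $\sigma\le\bar\sigma$ and takes at most $1+\log_2(\bar\sigma/\sigma_{min})$ trials.

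Suppose that steps $s_0,\dots,s_{p-1}$ have been accepted with this $w$. Each starts at a point where (2.7) fails, so A3 and Lemma 5.1(b) give $\|s_\ell\|\ge\tau a$. Summing (2.8), we obtain
$$p\,(\tau a)^2\ \le\ \tau a\sum_{\ell<p}\|s_\ell\|\ \le\ \sum_{\ell<p}\|s_\ell\|^2\ \le\ \frac{c(z^0,w)}{\alpha_R}\ \le\ \frac{a^2}{2\alpha_R}. \tag{5.2}$$
Hence $p\le1/(2\alpha_R\tau^2)$. Step 3 evaluates $h$ twice, each trial evaluates $h$ once, and Step 4 evaluates $\nabla_xh$ at most once. With A1 and A6, this bounds the cost of the call by a constant.

The same chain gives $\sum_{\ell<p}\|s_\ell\|\le a/(2\alpha_R\tau)$. Since $\|z^0-x^k\|\le\beta_ca$, and $a=a_k$ for the last $w$, the second inequality in (5.1) follows. ∎

## 6. BIRA is well defined

We now show that an iteration that passes the test (2.1) is always completed. The first result keeps the penalty parameter away from zero.

**Lemma 6.1.** *Step 2 of BIRA is well defined, and $\theta_k\ge\theta_{k+1}\ge\bar\theta$, where $\bar\theta=\min\{\theta_0,\ \eta/(1+L_f\beta_R)\}$.*

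Trial steps of the Optimization Phase must be nearly tangent and must not increase the model.

**Assumption A7.** For some $\kappa_T>0$, every trial step of the Optimization Phase satisfies $Q(s)\le0$ and $\|\nabla_xh(x_R^k,y^{k+1})^Ts\|\le\kappa_T\|s\|^2$.

**Lemma 6.2.** *Define*
$$\lambda=\max\{\alpha,(\kappa_T+L_h)/\bar\theta\},\qquad \mu_*=\tfrac M2+L_f+\lambda,\qquad \bar\mu=\max\{10^{N_{acce}}\mu_{max},10\mu_*\}.$$
*The Optimization Phase ends after at most $1+\log_2(\bar\mu/\mu_{min})$ trials, with $\mu\le\bar\mu$.*

## 7. Convergence to feasibility

From now on, sums over $k$ run over all completed iterations, whether finitely or infinitely many. The next assumption limits the deterioration caused by a change of precision.

**Assumption A8.** There are an integer $k_R\ge1$ and $\gamma\in(0,1)$ such that, with $\bar\beta=(1-\gamma)\eta$, every completed iteration $k\ge k_R$ satisfies
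$$f(x^k,y^{k+1})\le f(x^k,y^k)+\bar\beta g(y^k),\qquad \|h(x^k,y^{k+1})\|\le\|h(x^k,y^k)\|+\bar\beta g(y^k).$$

**Remark 7.1.** Taking $k_R\ge1$ loses no generality. In [7], $\bar\beta$ is multiplied by a lower bound for the penalty parameters, which makes the requirement stronger. The second inequality is printed there with $y_R^k$ in place of $y^{k+1}$, but the proof of [7, Theorem 7.1] applies it with $y^{k+1}$. The printed assumption implies ours when $y^{k+1}\in\{y^k,y_R^k\}$ for all large $k$, and in particular when $N_{acce}=0$. For arbitrary $y^{k+1}$ it is insufficient (Appendix B.2).

The first theorem of this section shows that the infeasibilities are summable.

**Theorem 7.1.** *We have $\displaystyle\sum_ke_k\le C_{feas}:=\frac{k_R(2C_f+C_h)}{\gamma\eta}$.*

*Proof.* Put $C=2C_f+C_h$ and
$$V(x,y,\theta)=\theta\,[f(x,y)+C_f+C_h]+(1-\theta)\|h(x,y)\|,\qquad V_k=V(x^k,y^k,\theta_k).$$
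By (4.1), $0\le\|h\|\le f+C_f+C_h\le C$. Hence $0\le V\le C$, and $V$ is nondecreasing in $\theta$.

By (2.1) and (5.1), $\Delta_h+\Delta_g\ge(1-r)e_k$. Since $V-\Phi$ does not depend on $x$, (2.4) gives
$$\eta e_k\le V(x^k,y^{k+1},\theta_{k+1})-V_{k+1}\le V(x^k,y^{k+1},\theta_k)-V_{k+1}.$$
For $k\ge k_R$, combining the two inequalities of A8 with weights $\theta_k$ and $1-\theta_k$ gives $V(x^k,y^{k+1},\theta_k)\le V_k+(1-\gamma)\eta e_k$. Therefore
$$\gamma\eta\,e_k\le\begin{cases}C-V_{k+1},&k<k_R,\\ V_k-V_{k+1},&k\ge k_R.\end{cases}$$
As $V\ge0$, every partial sum of the right-hand sides is at most $k_RC$. ∎

To sum the optimization steps, we need to limit the effect of restoring the precision on $f$.

**Assumption A5.** For some $\beta>0$ and all $k$, $f(x^k,y_R^k)\le f(x^k,y^k)+\beta g(y^k)$.

**Theorem 7.2.** *We have $\displaystyle\sum_k\|x^{k+1}-x_R^k\|^2\le C_d:=\frac{2C_f+(L_f\beta_R+\beta)C_{feas}}{\alpha}$.*

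*Proof.* By (4.2), (5.1), and A5, $f(x_R^k,y_R^k)\le f(x^k,y^k)+L_f\beta_Ra_k+\beta g(y^k)$. So (2.3) gives
$$\alpha\|x^{k+1}-x_R^k\|^2\le f(x^k,y^k)-f(x^{k+1},y^{k+1})+(L_f\beta_R+\beta)e_k.$$
Sum over $k$, and apply (4.1) and Theorem 7.1. ∎

## 8. Complexity and Convergence

The last assumption is the counterpart of A3 for the Optimization Phase.

**Assumption A9.** For some $\kappa>0$, every accepted step $s=x^{k+1}-x_R^k$ satisfies $\|P_{D^{k+1}}(x^{k+1}-\nabla Q(s))-x^{k+1}\|\le\kappa\|s\|$.

By Lemmas 5.1(b) and 6.2, $\pi_k\le(2+\kappa+M+2\bar\mu)\|x^{k+1}-x_R^k\|$. By (2.1) and (5.1), $\|h(x_R^k,y_R^k)\|+g(y_R^k)\le re_k$. Setting $C_{proj}=(2+\kappa+M+2\bar\mu)^2C_d$, we obtain from Theorems 7.1 and 7.2
$$\sum_k\big[\|h(x_R^k,y_R^k)\|+g(y_R^k)\big]\le rC_{feas},\qquad \sum_kg(y^k)\le C_{feas},\qquad \sum_k\pi_k^2\le C_{proj}. \tag{8.1}$$
Both main theorems follow from these three bounds.

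**Theorem 8.1.** *Let the General Assumptions, A1–A3, and A5–A9 hold. Given $\epsilon_{feas},\epsilon_{prec},\epsilon_{opt}>0$, consider the conditions*
$$\|h(x_R^k,y_R^k)\|\le\epsilon_{feas},\qquad g(y_R^k)\le\epsilon_{prec},\qquad g(y^{k+1})\le\epsilon_{prec},\qquad \pi_k\le\epsilon_{opt}. \tag{8.2}$$

*(i) If Restoration Failure never occurs, the number of iterations that violate (8.2) is at most*
$$N=\left\lfloor\max\left\{\frac{rC_{feas}}{\epsilon_{feas}},\frac{rC_{feas}}{\epsilon_{prec}}\right\}\right\rfloor+\left\lfloor\frac{C_{feas}}{\epsilon_{prec}}\right\rfloor+\left\lfloor\frac{C_{proj}}{\epsilon_{opt}^2}\right\rfloor.$$

*(ii) BIRA satisfies (8.2) or declares Restoration Failure after*
$$O\big(\min\{\epsilon_{prec},\epsilon_{feas}\}^{-1}+\epsilon_{prec}^{-1}+\epsilon_{opt}^{-2}\big)$$
*evaluations of $f$, $\nabla_xf$, $h$, and $\nabla_xh$.*

*Proof.* A nonnegative sequence with sum at most $S$ has at most $\lfloor S/\epsilon\rfloor$ terms larger than $\epsilon$. Apply this to the three sums in (8.1), with $\epsilon=\min\{\epsilon_{feas},\epsilon_{prec}\}$, $\epsilon_{prec}$, and $\epsilon_{opt}^2$, respectively. This proves (i).

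If Restoration Failure occurs, the same count applies to all completed iterations except the last, whose $g(y^{k+1})$ does not appear in (8.1). In either case, at most $N+2$ iterations are begun before (8.2) holds or failure is declared.

The cost of each iteration is bounded by a constant. Indeed, Theorem 5.1 bounds the cost of RESTA and Lemma 6.2 bounds the number of trials, while (2.1), Step 2, and each trial need a fixed number of evaluations. This proves (ii). ∎

The constant $C_{feas}$ is the first summand of the constant with that name in [7]. The expression for $C_{proj}$ differs from the one there, since it involves our values of $\beta_R$ and $\bar\theta$.

**Theorem 8.2.** *Under the assumptions of Theorem 8.1, if Restoration Failure never occurs, then*
$$\lim_{k\to\infty}g(y^k)=\lim_{k\to\infty}g(y_R^k)=\lim_{k\to\infty}\|h(x_R^k,y_R^k)\|=\lim_{k\to\infty}\pi_k=0.$$

*Proof.* By Sections 5 and 6 the run is infinite. The series in (8.1) converge, so their terms tend to zero. ∎

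## 9. Conclusions

The analysis of BIRA reduces to the chain (5.2) for the inner iteration and two telescoping sums for the outer one. The restoration matrices enter only through a bound on their norms, so they may be indefinite. The lower bound on the penalty parameter serves only to bound $\mu$ and plays no part in summing the infeasibilities. As a result, the deterioration allowed by A8 depends only on $r$ and $\gamma$, and not on Lipschitz constants that are usually unknown.

## Appendix A: Proofs of auxiliary results

### A.1. Proof of Lemma 5.1

(a) From $m(s)\le0$ we get $v^Ts\le-\frac12(\sigma-M)\|s\|^2\le-(L+\lambda)\|s\|^2$.

(b) The points $z-v$ and $z+s-\nabla m(s)$ differ by $s-(B+\sigma I)s$. Their projections are therefore within $(1+M+\sigma)\|s\|$ of each other. The second projection is within $(\nu+1)\|s\|$ of $z$.

(c) A trial with index at most $N$ has $t\le10^Nt_{max}$. A later trial follows a rejected one with index at least $N$, so it has $t<10t_*$. Thus trial $\ell$ satisfies $2^\ell t_{min}\le t\le\bar t$, which bounds $\ell$. ∎

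### A.2. Proof of Lemma 6.1

By the two inequalities in (2.1), the right-hand side of (2.5) is at least $\frac{1-r}{2}\Delta_h\ge\eta a_k$. By (4.2) and (5.1), $\Delta_f+\Delta_h\le(L_f\beta_R+1)a_k$. Hence $\theta=\bar\theta$ satisfies (2.5). By induction $\theta_k\ge\bar\theta$, so the solutions of (2.5) in $[\bar\theta,\theta_k]$ form a nonempty closed set. Its maximum is $\theta_{k+1}$. ∎

### A.3. Proof of Lemma 6.2

Consider a trial with $\ell\ge N_{acce}$ and $\mu\ge\mu_*$, so that $y^{k+1}=y_R^k$. By (4.3), A7, and Lemma 5.1(a) with $\sigma=2\mu$,
$$f(x,y_R^k)\le f(x_R^k,y_R^k)-\lambda\|s\|^2.$$
This implies (2.3). By (4.4), A7, and Lemma 6.1,
$$\|h(x,y_R^k)\|-\|h(x_R^k,y_R^k)\|\le(\kappa_T+L_h)\|s\|^2\le\theta_{k+1}\lambda\|s\|^2.$$
Therefore $\Phi(x,y_R^k,\theta_{k+1})\le\Phi(x_R^k,y_R^k,\theta_{k+1})$, and (2.4) follows from (2.2). The trial is accepted, and Lemma 5.1(c) applies with $N=N_{acce}$. ∎

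## Appendix B: Necessity of the two corrections

This appendix is not used in the proofs above. Both examples have $n=m=1$, $r=1/2$, $\beta_c=2$, and no PDP. The functions are affine in $x$ with bounded coefficients and $g$ is bounded, so G1–G12 of [7] hold. RESTA returns $z^0$ without reaching Step 5, and the tangent subproblems are solved exactly. Since $f$ does not depend on $y$, A1–A7 and A9 of [7] all hold.

### B.1. The penalty parameter

Suppose that (2.5) fails at $\theta_k\in(0,1)$. Its right-hand side is nonnegative, so it also fails at $\theta=1$, and this rearranges to $\hat\theta<1$. Substituting (2.6) in (2.5), we find that the left-hand side exceeds the right-hand side by exactly $(1-\hat\theta)\Delta_g$. So $\hat\theta$ satisfies (2.2) only if $\Delta_g=0$, and it is then the value given by Step 2.

This discrepancy can prevent an iteration from ending. Take
$$\Omega=Y=[0,1],\qquad f(x,y)=-x,\qquad h(x,y)=x,\qquad g_f(y)=g_h(y)=y,$$
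with $x^0=y^0=1$, $\theta_0=1/2$, and $N_{acce}=0$. Both versions of A8 hold, because $f$ and $h$ do not depend on $y$.

RESTA may return $(0,1/2)$. Then $\Delta_f=\Delta_h=1$ and $\Delta_g=1/2$, so (2.1) holds. Condition (2.5) reads $\theta\le5/16$, whereas (2.6) gives $\theta_1=9/20$. Since $D^1=\{0\}$, every trial point is $x_R^0$, and (2.4) becomes (2.2) with $\theta=9/20$, which is false. The printed method therefore performs trials forever, without declaring failure and with $g(y_R^0)=1/2$. Theorem 8.1(ii) fails for it whenever $\epsilon_{prec}<1/2$.

### B.2. Assumption A8

Take
$$\Omega=[-1,1],\quad Y=[-2,2]^2,\quad f\equiv0,\quad h(x,y)=y_1+y_2x,\quad g_f(y)=g_h(y)=\max\{|y_1|,|y_2|\},$$
with $\theta_0=1/4$ and $N_{acce}=1$. Consider the sequence
$$x^k=(-1)^k,\qquad y^k=(2,-x^k),\qquad x_R^k=-x^k,\qquad y_R^k=\tfrac12(1,x^k).$$
It satisfies
$$h(x^k,y^k)=h(x^k,y_R^k)=1,\qquad h(x_R^k,y_R^k)=0,\qquad h(x^k,y^{k+1})=3.$$

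RESTA may choose $w^1=y_R^k$ and $z^0=x_R^k$. Then $\Delta_f=0$, $\Delta_h=1$, and $\Delta_g=3/2$, so (2.1) holds. Condition (2.5) reads $\theta\le3/8$, so $\theta_k=1/4$ for all $k$ under either penalty rule. As $D^{k+1}=\{x_R^k\}$, the first trial point is $x_R^k$. It is accepted, because (2.3) reads $0\le0$ and (2.4) reads $\frac34(1-3)\le-\frac58$.

Thus the sequence is an infinite run of BIRA. It satisfies A8 as printed in [7], since $f\equiv0$ and $h(x^k,y_R^k)=h(x^k,y^k)$. However, $g(y^k)=2$ for all $k$, so the conclusions of Theorems 8.1 and 8.2 fail.
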